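\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\sa}{\mathsf{sa}}
\newcommand{\osa}{{\omega\cdot\mathsf{sa}}}
\newcommand{\gp}{\mathfrak{g}^+}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\cc}{\mathfrak{cc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[Selfadhesivity and constant curvature]{Selfadhesivity, constant curvature and\\ Gaussian conditional independence}
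\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Selfadhesion strengthens a necessary condition for Gaussian conditional independence by requiring that it survive gluing a structure to a copy of itself. We determine the limit of this process when it starts from orientable gaussoids which satisfy a sufficiently large finite set of local axioms. The limit consists of the direct sums of right-angle patterns of spherical, Euclidean and hyperbolic simplices. Dualizing and applying selfadhesion once more leaves exactly the regular Gaussian CI structures, on any number of variables. In this characterization, orientability cannot be replaced by finitely many inference rules. The size of the local axioms is an absolute constant, which we obtain by compactness and do not compute.
\end{abstract}

\maketitle

\section{Introduction}

A matroid need not come from a vector configuration, but the existence of enough extensions can force it to: the extensions assemble into a projective space, and the Veblen--Young theorem supplies coordinates. For example, a connected matroid is representable over a skew field if and only if it can be tensored with $U_{2,3}$ any number of times \cite{Tensor}. For conditional independence (CI) structures, the basic extension glues a structure to a conditionally independent copy of itself. It originates in the Copy lemma of Zhang and Yeung \cite{ZY} and was abstracted by Matúš \cite{Matus} under the name \emph{selfadhesivity}.

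Boege \cite{Boege} showed that regular Gaussians are selfadhesive. From this he obtained an operator $\fp\mapsto\fp^\sa$ which sharpens necessary conditions for Gaussianity, and he computed its effect on orientable gaussoids with five variables. He also introduced the limit $\fp^\osa$ of its iterates; see \cite{BBS} for further developments. It is natural to ask how close this limit comes to Gaussianity. No finite list of inference rules characterizes Gaussian CI \cite{Simecek,Sullivant}, and its inference problem is as hard as the existential theory of the reals \cite{Incidence}.

We compute the limit for the property $\fo_c$ of being an orientable gaussoid in which every connected set of at most $c$ variables becomes Gaussian upon conditioning on any one of them. The main result, Theorem~\ref{thm:main}, states that if $c$ exceeds an absolute constant, then $\fo_c^\osa$ consists of the direct sums of CI structures of simplices in the three geometries of constant curvature. The spherical ones are the Gaussians. They are singled out by duality, and Corollary~\ref{cor:gauss} gives
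\[
  \text{regular Gaussian CI structures}\;=\;\bigl((\fo_c^\osa)^*\bigr)^\sa .
\]
Thus the method of \cite{Boege}, supplemented by duality and finitely many axioms, is complete for Gaussian CI inference. Our proof gives no numerical value for the constant, and we do not know whether the local axioms can be omitted altogether.

The main obstacle is that a copy has to repeat only the CI statements of the original, so that it may have different covariances. Moreover, nothing in the definition asks for a new variable to solve an equation, as the intersection point of two lines does in projective geometry. Sections~\ref{sec:sat} and~\ref{sec:arith} show that copying nevertheless forces sums and products to exist. Section~\ref{sec:coord} turns this into a coordinatization theorem, and the curvature appears in Section~\ref{sec:limit}.

\section{Preliminaries}

\subsection*{Gaussoids and their representations}
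Elements of a ground set are called variables, and juxtaposition denotes union. Ground sets may be countably infinite, but all sets inside CI statements are finite. A \emph{CI structure} $\cL$ is a set of statements $i\perp j\mid K$, symmetric in the distinct variables $i,j\notin K$. We write $I\perp J\mid K$ if $I\cap J\subseteq K$ and $i\perp j\mid K$ for all $i\in I\setminus K$ and $j\in J\setminus K$. An empty $K$ is omitted, and the statement is then \emph{marginal}.

The restriction of $\cL$ to $A$ is $\cL|_A$. The \emph{conditional} $\cL/L$ contains $i\perp j\mid K$ if $\cL$ contains $i\perp j\mid KL$. Restrictions of conditionals are \emph{minors}. On a finite ground set $N$, the \emph{dual} $\cL^*$ arises by replacing $K$ with $N\setminus ijK$ in every statement. In a \emph{direct sum}, $i\perp j\mid K$ holds if $i$ and $j$ lie in different summands, or if both lie in a summand $N_1$ and $i\perp j\mid K\cap N_1$ holds there.

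For a symmetric matrix $\Sigma=(\sigma_{ij})$ over a commutative ring $Q\ne0$ put $p_K=\det\Sigma_K$ and $a_{ij|K}=\det\Sigma_{iK,jK}$. We say that $\Sigma$ \emph{represents} $\cL$ if all $p_K$ are units, and $a_{ij|K}$ is zero if $i\perp j\mid K$ and a unit otherwise. The Schur complement, with entries $\sigma_{ij|K}=a_{ij|K}/p_K$, then represents $\cL/K$. A \emph{rescaling} replaces $\sigma_{ij}$ by $\mu\lambda_i\lambda_j\sigma_{ij}$ with units $\mu,\lambda_i$. A finite CI structure is \emph{Gaussian} if a real positive definite matrix represents it. By Tarski's transfer principle, a positive definite matrix over any ordered field suffices. Gaussianity is preserved by minors, direct sums and duality.

The minors of every symmetric matrix satisfy the \emph{edge trinomials}
\[
  p_{kIJK}\,a_{ij|K}=p_{IJK}\,a_{ij|kK}+a_{ik|JK}\,a_{jk|IK},
  \qquad I\subseteq\{i\},\ J\subseteq\{j\}.
  \tag{T}\label{eq:T}
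\]
A CI structure is a \emph{gaussoid} if, when the $a_{ij|K}$ of its statements are set to zero, no trinomial is left with exactly one term. This is equivalent to the axioms of Lněnička and Matúš \cite{LM} by \cite[Theorem~2.4]{Geometry}. Gaussoids obey the semigraphoid rule
\[
  I\perp JJ'\mid K\iff I\perp J\mid K\ \text{ and }\ I\perp J'\mid JK.
  \tag{S}\label{eq:S}
\]
Call $i$ and $j$ \emph{correlated} if $i=j$ or $i\not\perp j$. Walks and connectedness refer to the graph of correlated pairs. By \eqref{eq:S}, a gaussoid is the direct sum of its connected components. Since duality commutes with direct sums, the dual has the same components.

\subsection*{Orientations}
For signs $\alpha,\beta\in\{0,+,-\}$ let $\alpha\boxplus\beta$ be the set of possible signs of a sum of two reals with signs $\alpha$ and $\beta$. An \emph{orientation} \cite[Section~5]{Geometry} of a gaussoid assigns signs $s(ij|K)$, which vanish exactly on its statements, such that
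\[
  s(ij|K)\in s(ij|kK)\boxplus s(ik|JK)\,s(jk|IK),
  \qquad I\subseteq\{i\},\ J\subseteq\{j\}.
  \tag{O}\label{eq:O}
\]
We put $s(ii|K)=+$. \emph{Negating} the variable $i$, that is, reversing all $s(ij|K)$ with $j\neq i$, preserves \eqref{eq:O}. Three consequences of \eqref{eq:O} are used constantly:
\begin{align}
  s(ij|K)&=s(ij|JK) &&\text{if $i\perp J\mid K$ or $i\perp J\mid jK$,}\label{eq:1}\\
  s(ij|K)&=s(ik|K)\,s(jk|K) &&\text{if $i\perp j\mid kK$,}\label{eq:2}\\
  s(zy)&=s(zu|v)\,s(uy) &&\text{if $y\perp v$, and $y=u$ or $z\perp y\mid uv$.}\label{eq:3}
\end{align}
In \eqref{eq:1} the set $J$ is disjoint from $ijK$, and its elements are added one at a time. Rule \eqref{eq:3} follows from the other two. All three hold in every gaussoid, orientable or not, if $s$ is read as the $0/1$-indicator of dependence.

\subsection*{Selfadhesion}
A \emph{property} is an isomorphism-invariant class of finite CI structures. Properties are ordered by inclusion, and $\fp^*$ consists of the duals of the members of $\fp$. Gaussianity is denoted by $\gp$ and being an orientable gaussoid by $\fo$.

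Following \cite{Boege}, a structure $\cL$ on $N$ belongs to $\fp^\sa$ if the following holds for every $L\subseteq N$. Let $\pi\colon N\to M$ be a bijection fixing $L=N\cap M$ pointwise. Then some member of $\fp$ on $NM$ restricts to $\cL$ and to $\pi(\cL)$ and satisfies $N\perp M\mid L$. This operator is monotone and $\fp^\sa\le\fp$. If equality holds, $\fp$ is \emph{selfadhesive}. The property $\gp$ is selfadhesive \cite{Boege}.

Let $\fp^{k\cdot\sa}$ be the $k$-th iterate and $\fp^\osa$ the intersection of all iterates. There are only finitely many structures on $NM$, so a member of $\fp^\osa$ has an extension which lies in every iterate. Hence $\fp^\osa$ is the largest selfadhesive property below $\fp$.

\section{Simplices of constant curvature}

\begin{definition}
A symmetric $N\times N$ matrix $G$ is \emph{almost positive definite} if all its proper principal submatrices are positive definite. Put
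\[
  s_G(ij|K)=-\sgn\det G_{iK',jK'},\qquad K'=N\setminus ijK,
\]
and let $\cL_G$ be the CI structure on which $s_G$ vanishes. The property $\cc$ consists of the direct sums of the structures $\cL_G$ of real almost positive definite matrices.
\end{definition}

For $n=|N|\ge2$, these are the Gram matrices of the facet normals of simplices with vertex set $N$, where the length and direction of each normal are arbitrary. There are three cases.
\begin{itemize}
\item If $\det G>0$, the simplex is spherical and its vertices form the dual basis. Here $\cL_G$ is the Gaussian CI structure with covariance matrix $G^{-1}$.
\item If $\det G=0$, the normals are $n$ vectors in general position in $\mathbb R^{n-1}$ and the simplex is Euclidean. Up to rescaling, $G$ is the precision matrix of a Hüsler--Reiss distribution; cf.~\cite{EH,DER}.
\item If $\det G<0$, the signature is $(n-1,1)$ and the dual basis consists of timelike vectors. They span a compact hyperbolic simplex.
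\end{itemize}
For $K\neq\emptyset$, the statement $i\perp j\mid K$ says that the faces $iK$ and $jK$ meet at a right angle. The proofs below use only the matrices.

Restricting $\cL_G$ to a non-empty subset corresponds to taking a Schur complement of $G$, which is again almost positive definite. Conditioning on $x$ corresponds to deleting row and column $x$, so $\cL_G/x$ is Gaussian. We impose this last fact locally.

\begin{definition}
The property $\fo_c$ consists of the orientable gaussoids $\cL$ such that $(\cL|_A)/x$ is Gaussian whenever $A$ is connected, $|A|\le c$ and $x\in A$.
\end{definition}

Thus $\fo_c$ arises from $\fo$ by forbidding finitely many restrictions. We can now state our main theorem.

\begin{theorem}\label{thm:main}
There is an integer $c_0$ such that $\fo_c^\osa=\cc$ for all $c\ge c_0$.
\end{theorem}

One inclusion is elementary. The other is proved in Section~\ref{sec:limit}.

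\begin{lemma}\label{lem:easy}
The property $\cc$ is selfadhesive, and $\cc\le\fo_c$ for all $c$. If $\cL_G$ contains a marginal statement, then $G$ is positive definite.
\end{lemma}

\begin{proof}
The sign $s_G(ij)$ is that of the entry $C_{ij}$ of the adjugate $C$ of $G$. Suppose $\det G\le0$. Then $C$ has a positive diagonal and either has rank one or has signature $(1,n-1)$. In the second case it is a Gram matrix of timelike vectors, whose products are positive within one half of the light cone and negative across the halves. In both cases
\[
  s_G(ij)\neq0\qquad\text{and}\qquad s_G(ij)=s_G(ik)\,s_G(jk).
\]
This proves the last claim.

The trinomials \eqref{eq:T} of $G$ imply \eqref{eq:O} for $s_G$ whenever their principal minors are positive. The only instances involving $\det G$ read $s_G(ij)\in s_G(ij|k)\boxplus s_G(ik)s_G(jk)$, and for $\det G\le0$ they follow from the display. So $\cL_G$ is an orientable gaussoid. Orientations of summands combine to an orientation of a direct sum, and a connected set lies in one summand. Hence $\cc\le\fo_c$.

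Selfadhesivity can be checked on each summand, and for $L=\emptyset$ one takes a direct sum. Otherwise complete the square in the quadratic form of $G$:
\[
  q(y,z)=q_1(y)+q_2(z-By),\qquad y\in\mathbb R^L,\ z\in\mathbb R^{N\setminus L},
\]
where $q_2$ is positive definite. Let $\overline G$ be the matrix of
\[
  q(y,z)+q_2(z'-By)=q(y,z')+q_2(z-By).
\]
On each coordinate hyperplane, one of these two expressions shows that the form is positive definite. Minimizing over $z'$ or over $z$ returns $q$, so $\cL_{\overline G}$ has the required restrictions. No term mixes $z$ and $z'$, which gives $N\perp M\mid L$.
\end{proof}

\section{Saturated gaussoids}\label{sec:sat}

Gluing indefinitely produces infinite gaussoids which contain copies of all their finite parts. We denote such a gaussoid and its ground set by the same letter.

\begin{definition}
Let $L\subseteq A\subseteq B$ be finite subsets of a gaussoid $\Omega$. A \emph{copy of $A$ over $L$ relative to $B$} is an isomorphism $\pi$ from $\Omega|_A$ to a restriction of $\Omega$ which fixes $L$ pointwise and satisfies $\pi(A)\perp B\mid L$. A copy of a variable $a$ is $\pi(a)$ for $A=aL$.

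A countable connected gaussoid with at least two variables is \emph{saturated} if copies exist whenever $L\neq\emptyset$. It is a \emph{universe} if they also exist for $L=\emptyset$.
\end{definition}

A \emph{child} of $L$ relative to $B\supseteq L$ is a variable $z\notin B$ with $z\perp B\mid L$. We need three kinds of children:
\begin{itemize}
\item a \emph{leaf} of $u$ is a child $z$ of $u$ with $z\not\perp u$;
\item a \emph{collider} of $u\neq v$ is a child $z$ of $uv$ with $z\not\perp u\mid v$ and $z\not\perp v\mid u$;
\item a \emph{residual} of $i$ given $K\not\ni i$ is a child $z$ of $iK$ with $z\perp K$ and $z\not\perp i\mid K$.
\end{itemize}
Unless stated otherwise, copies and children are chosen relative to all variables named before them.

\begin{lemma}\label{lem:children}
Let $\Omega$ be saturated and $B\subseteq\Omega$ finite.
\begin{enumerate}
\item[(a)] Leaves and colliders exist relative to $B$, and any two variables are correlated with a common variable.
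\item[(b)] For every variable $x$, the conditional $\Omega/x$ is a universe.
\item[(c)] If $\Omega$ is a universe, then residuals exist relative to $B$, and $B$ has a \emph{hub}, that is, a variable correlated with all of its elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the indicator of dependence.

(a) Copying a neighbor of $u$ over $u$ gives a leaf. In particular $\Omega$ is infinite. For a collider it suffices to find $z$ with $s(zu|v)s(zv|u)\neq0$ and to copy it over $uv$.

First let $u\not\perp v$ and take a leaf $u'$ of $u$. By \eqref{eq:1}, both $s(uu'|v)$ and $s(uv|u')$ are non-zero. For a copy $z$ of $u$ over $u'v$, rules \eqref{eq:2} and \eqref{eq:1} give
\[
  s(zu|v)=s(zu'|v)\,s(uu'|v)\ne0,\qquad s(zv|u)=s(zv|uu')=s(zv|u')\neq0.
\]
If $u,a,b,v$ were a shortest path, a collider of $a$ and $b$ would be correlated with $u$ and $v$ by \eqref{eq:3}. Hence the diameter is at most two. Finally, if $u\perp v$, then a common neighbor serves as $z$ by \eqref{eq:1}.

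(b) A copy over $Lx$ in $\Omega$ gives a copy over $L$ in $\Omega/x$. If $u\perp v\mid K$ and $z$ is a collider of $u$ and $v$, then \eqref{eq:1} gives
\begin{equation}\label{eq:collider}
  s(zu|K)=s(zu|vK)=s(zu|v)\neq0,\qquad\text{and likewise}\quad s(zv|K)\ne0.
\end{equation}
With $K=x$ this shows that $\Omega/x$ is connected.

(c) Let $iK\subseteq B$. Copying over $\emptyset$ gives a variable $y\perp B$. Let $z$ be a collider of $i$ and $y$, and let $r$ be a copy of $y$ over $zK$. Then $r\perp K$, and by \eqref{eq:2} and \eqref{eq:collider},
\[
  s(ri|K)=s(rz|K)\,s(iz|K)=s(yz|K)\,s(iz|K)\neq0.
\]
By \eqref{eq:S}, the statements $B\perp y\mid i$ and $B\perp z\mid iy$ give $B\perp z\mid i$. In turn, $B\perp z\mid iK$ and $B\perp r\mid izK$ give $B\perp r\mid iK$. So $r$ is a residual.

Hubs are found by induction. Let $h$ be a hub of $B\setminus b$ with $h\perp b$, and let $r$ be a residual of $b$ given $B\setminus b$. Every element of $B$ is correlated with exactly one of $h$ and $r$. By \eqref{eq:3}, a collider of $h$ and $r$ is a hub of $B$.
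\end{proof}

\section{Arithmetic of adhesive extensions}\label{sec:arith}

In this section $\Omega$ is a universe which is assumed to have a representation $\Sigma$ over a ring $Q$. We will take for $Q$ a product of fields, in order to treat many representations at once.

Regard the variables as a basis of a free $Q$-module with the bilinear form $\ip ab=\sigma_{ab}$, and let $P_L$ be the orthogonal projection onto the span of $L$. A variable $z\notin B$ \emph{attains} a vector $\xi$ on $B$ if there is a unit $\lambda$ with $\ip zb=\lambda\ip\xi b$ for all $b\in B$. The vector is \emph{attainable} if it is attained on every finite set. A child $z$ of $L$ attains $P_Lz$. So leaves show that variables are attainable, and residuals show that $i-P_Ki$ is attainable for $i\notin K$.

The \emph{cross-ratio}
\[
  \chi(\xi,\xi';\eta,\eta')=\frac{\ip\xi\eta\,\ip{\xi'}{\eta'}}{\ip\xi{\eta'}\,\ip{\xi'}\eta}
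\]
is defined when its denominator is a unit. A quadruple of variables for which it is defined is \emph{admissible}; this depends only on $\Omega$. The cross-ratios of these quadruples are the \emph{cross-ratios of $\Sigma$}. They are invariant under rescaling. Conversely, if $h$ is a hub of $B$, then
\begin{equation}\label{eq:hub}
  \chi(i,h;j,h)=\frac{\sigma_{hh}\,\sigma_{ij}}{\sigma_{ih}\,\sigma_{jh}},\qquad i,j\in B,
\end{equation}
so they determine $\Sigma_B$ up to rescaling.

Fix a spanning tree of $\Omega$ with root $o$, and let $a^-$ be the predecessor of $a\ne o$. After rescaling, $\Sigma$ is \emph{normalized}: $\sigma_{oo}=1$ and $\sigma_{a^-a}=\sigma_{aa}$ for all $a\neq o$. Let $\Gamma$ be the group of units generated by the non-zero entries, and put $F=\Gamma\cup\{0\}$.

\begin{proposition}\label{prop:rich}
For a normalized representation of a universe, $F$ is a subfield of $Q$, and the representation is \emph{rich}: for all finite $B$ and $\varphi\in F^B$ there are a variable $y\notin B$ and a unit $\lambda$ with $\Sigma_{y,B}=\lambda\varphi$.
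\end{proposition}

Call a copy $\pi$ over $L$ \emph{exact} if $\sigma_{\pi(a)\pi(b)}=\lambda_a\lambda_b\sigma_{ab}$ with units $\lambda_a$ which equal $1$ on $L$. We first prove the proposition in the presence of exact copies. Then we show that every universe has a minor in which exactness is forced.

\begin{lemma}\label{lem:exact}
Proposition~\ref{prop:rich} holds if all copies can be chosen to be exact.
\end{lemma}

\begin{proof}
If $\xi$ is attainable, then so is $P_L\xi$: attain $\xi$ on $L$ and take an exact copy over $L$.

\emph{Walks.} The \emph{weight} of a closed walk $w_0,\dots,w_m=w_0$ is
\[
  \gamma=\prod_{t=1}^m\frac{\sigma_{w_{t-1}w_t}}{\sigma_{w_tw_t}},
  \qquad\text{so that}\quad P_{w_m}\cdots P_{w_1}w_0=\gamma w_0.
\]
It is unchanged by cyclic shifts and exact copies. A non-zero entry $\sigma_{ab}$ is the weight of the walk which follows the tree from $o$ to $a$, steps to $b$ and returns along the tree. Hence weights generate $\Gamma$.

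Given a finite set $U\ne\emptyset$, let $S$ be the set of weights of closed walks visiting all of $U$. It is closed under products. Every weight is a quotient of two elements of $S$, because any closed walk can be inserted into one which visits $U$ and its starting point. Thus for any $t_1,\dots,t_n\in\Gamma$ there is $d\in S$ with all $dt_i\in S$.

\emph{Linear combinations.} Let $U=\{u_1,\dots,u_n\}$ consist of pairwise orthogonal variables. We claim that every non-zero $F$-linear combination of them is attainable. Suppose that $\sum\alpha_iu_i$ is attainable and let $\gamma\in S$. Copy a walk of weight $\gamma$ exactly over $u_1$, relative to $U$. This gives a closed walk $w_0=u_1,\dots,w_m=u_1$ of weight $\gamma$ whose vertices are orthogonal to $u_2,\dots,u_n$. Apply the projections
\[
  P_{w_tu_2\cdots u_n}=P_{w_t}+P_{u_2}+\dots+P_{u_n},\qquad t=1,\dots,m,
\]
in turn. They multiply $\alpha_1$ by $\gamma$ and preserve the other coefficients. The same can be done for each index.

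For a hub $h$ of $U$, the vector $P_Uh$ is attainable and has all coefficients in $\Gamma$. Starting from it we reach, up to a common unit $d$, every combination with coefficients in $\Gamma$. Zero coefficients are handled by shrinking $U$.

\emph{Sums.} Let $u_1\perp u_2$ have the hub $h$, and let $t_1,t_2\in\Gamma$. If $y$ attains $t_1u_1/\sigma_{hu_1}+t_2u_2/\sigma_{hu_2}$ on $hu_1$, then
\[
  \sigma_{yu_1}=\lambda t_1\sigma_{u_1u_1}/\sigma_{hu_1},\qquad \sigma_{yh}=\lambda(t_1+t_2).
\]
Hence $\lambda\in\Gamma$ and $t_1+t_2\in F$.

\emph{Negatives.} Cross-ratios of attainable vectors lie in $F$. Indeed, attain $\xi,\xi'$ by $y,y'$ on the supports of $\eta,\eta'$, and then attain $\eta,\eta'$ on $yy'$; the four variables have the same cross-ratio. Take distinct correlated $u,v$ and put $u'=v-P_uv$, $v'=u-P_vu$ and $\Delta=\det\Sigma_{\{u,v\}}$. Then
\[
  \chi(u',v;u',v)=\sigma_{uu}\sigma_{vv}/\Delta,\qquad \chi(u,u';v,v')=-\sigma_{uv}^2/\Delta.
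\]
So $\Delta$ and $-\Delta$ lie in $\Gamma$. Therefore $-1\in\Gamma$ and $F$ is a field.

\emph{Richness.} Let $B=\{b_1,\dots,b_n\}$. Choose $u_i$ successively so that it attains $b_i-P_{b_1\cdots b_{i-1}}b_i$ on $Bu_1\cdots u_{i-1}$. The $u_i$ are pairwise orthogonal, and $\Sigma_{U,B}$ is triangular with diagonal entries in $\Gamma$. Thus $\varphi=\sum t_i\Sigma_{u_i,B}$ with $t_i\in F$. If $\varphi\ne0$, let $y$ attain $\sum t_iu_i$ on $B$. If $\varphi=0$, take a copy over $\emptyset$.
\end{proof}

We will use the bordering formula for inverses. If $r\notin W$ and $v=r-P_Wr$ is read as a column of coefficients, then
\begin{equation}\label{eq:border}
  \Sigma_{Wr}^{-1}=\bigl(\Sigma_W^{-1}\oplus0\bigr)+vv^{\mathsf T}/\ip vv.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Let $A$ be a finite subtree containing $o$, with $|A|\ge2$. We construct a subfield $F'\subseteq Q$ which contains the entries of $\Sigma_A$, such that every $\varphi\in(F')^A$ is a unit multiple of a row $\Sigma_{y,A}$ with $y\notin A$. This suffices. A vector $\varphi$ with entries $1$ and $t$ shows that $F'\subseteq F$, and any finite subset of $F$ lies in $F'$ once $A$ is large.

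\emph{The initial configuration.} Enlarge $A$ to $Y$ by adding a residual $r_{ab}$ of $a$ given $b$ for every ordered pair of distinct correlated $a,b\in A$. Add a leaf $x$ of $o$. Then add three leaves $a^1,a^2,a^3$ of every $a\in Yx$. Let $R$ be the set of these last leaves and $X_0=YxR$. By \eqref{eq:S}, each $a^i$ is independent of the rest of $X_0$ given $a$.

Compute $H=\Sigma_{X_0}^{-1}$ by applying \eqref{eq:border} to each added variable. For a leaf, $v$ is supported on the leaf and its parent. For $r=r_{ab}$ we have $v=r-\lambda\bigl(a-(\sigma_{ab}/\sigma_{bb})b\bigr)$ with a unit $\lambda$. Hence $H_{xo}$, $H_{ra}$ and $H_{rb}$ are units, and
\begin{equation}\label{eq:memory}
  H_{rb}/H_{ra}=-\sigma_{ab}/\sigma_{bb},\qquad r=r_{ab}.
\end{equation}
The non-zero entries of $H_{Yx}$ therefore form a connected graph. The inverse of $H_{Yx}$ represents $(\Omega|_{X_0})/R$, so this gaussoid is connected.

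Now let $X_{t+1}=X_t\cup\pi_t(X_t)$, where $\pi_t$ is a copy of $X_t$ over a set $L_t$ with $R\subsetneq L_t\subseteq X_t$. Arrange that every finite subset of $X=\bigcup X_t$ which properly contains $R$ occurs infinitely often as $L_t$. Then $(\Omega|_X)/R$ is saturated, and $\Omega'=(\Omega|_X)/Rx$ is a universe by Lemma~\ref{lem:children}.

\emph{The copies $\pi_t$ are exact.} Extend the notation by $\pi_t(a)^1=a^1$, so that every $a\in X\setminus R$ is correlated with $a^1\in R$. For this step only, rescale the variables outside $R$ so that $\sigma_{aa^1}=1$. We claim that any representation of $\Omega|_{X_t}$ over $Q$ with this scaling is determined by its restriction to $R$. For $t=0$ we have, for all $a\in Yx$,
\[
  \sigma_{aa}=\frac{\sigma_{a^2a^3}}{\sigma_{a^1a^2}\,\sigma_{a^1a^3}},\qquad
  \sigma_{ab}=\sigma_{aa}\,\sigma_{a^1b}\quad(b\neq a^1),
\]
where the second formula is used first for $b\in R$ and then for $b\in Yx$.

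Suppose the claim holds for $t$, and take such a representation on $X_{t+1}$. Its restriction to $X_t$ and its pullback along $\pi_t$ both represent $\Omega|_{X_t}$, have the required scaling and agree on $R$. So they are equal and $\pi_t$ is an isometry. The remaining entries are determined by $X_t\perp\pi_t(X_t)\mid L_t$. This proves the claim, and it shows that Lemma~\ref{lem:exact} applies to $\Omega'$, represented by the entries $\sigma_{ab|Rx}$.

\emph{Removing the conditioning.} Return to the original normalization. By Lemma~\ref{lem:exact}, some rescaling $(\mu\lambda_a\lambda_b\sigma_{ab|Rx})$ is a rich representation of $\Omega'$ over a subfield $F'\subseteq Q$. The inverse of its $Y$-block has the entries $H_{ab}/(\mu\lambda_a\lambda_b)$. So \eqref{eq:memory} gives
\[
  \frac{\lambda_a\,\sigma_{ab}}{\lambda_b\,\sigma_{bb}}\in F'\qquad\text{for all }a,b\in A.
\]
Taking $a=b^-$ shows that all ratios $\lambda_a/\lambda_b$ on $A$ lie in $F'$, and hence so do all $\sigma_{ab}/\sigma_{bb}$. Since $A$ is connected and $\sigma_{oo}=1$, all entries of $\Sigma_A$ lie in $F'$.

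Finally let $\varphi\in(F')^A$. As the ratios $\lambda_a/\lambda_b$ lie in $F'$, richness of $\Omega'$ provides a variable $z$ such that $(\sigma_{za|Rx})_{a\in A}$ is a unit multiple of $\varphi$. In $\Omega$, let $y$ attain $z-P_{Rx}z$ on $A$. Then $\Sigma_{y,A}$ is a unit multiple of $\varphi$.
\end{proof}

\begin{remark}
That three noisy indicators identify a latent variable is a classical fact of factor analysis \cite{AR}. Computing by repeated duplication has a precedent in the arithmetic circuits which Manners \cite{Manners} builds from Cauchy--Schwarz steps. Arithmetic is also encoded in Gaussian CI statements in \cite{Incidence}. There the von Staudt configurations are prescribed as constraints, whereas here their existence has to be derived from copying.
\end{remark}

\section{Coordinatization}\label{sec:coord}

\subsection{Orderings from orientations}
We first show that the three-term conditions \eqref{eq:O} control the sign of a sum.

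\begin{lemma}\label{lem:sign}
In an oriented gaussoid let $\alpha=s(zu|v)$ and $\beta=s(zv|u)$ be non-zero. If $y\in\{u,v\}$ or $z\perp y\mid uv$, then $s(zy)\in\alpha\,s(uy)\boxplus\beta\,s(vy)$.
\end{lemma}

\begin{proof}
For $y\in\{u,v\}$ this is \eqref{eq:O}. Let $y\notin\{u,v\}$. If one of the two summands vanishes, use \eqref{eq:3}. If they are opposite and non-zero, there is nothing to show. Otherwise negate variables so that $\alpha=\beta=s(uy)=s(vy)=+$.

If $s(uv)\neq-$, then $s(zu)=s(zv)=+$ by the first case. Also $s(uy)\in s(uy|v)\boxplus s(uv)s(vy|u)$ shows that one of $s(uy|v)$ and $s(vy|u)$ is positive.

If $s(uv)=-$, then $s(uy)\in s(uy|v)\boxplus s(uv)s(vy)$ forces $s(uy|v)=+$, and likewise $s(vy|u)=+$. Also $s(zu)\in\alpha\boxplus s(zv)s(uv)$ shows that one of $s(zu)$ and $s(zv)$ is positive.

In both cases, possibly after exchanging $u$ and $v$, we have $s(uy|v)=s(zv)=+$. Then $s(zy|v)=+$ by \eqref{eq:2}, and $s(zy)\in s(zy|v)\boxplus s(zv)s(vy)=\{+\}$.
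\end{proof}

For an admissible quadruple put $\eps(y,y';u,v)=s(yu)\,s(y'v)\,s(yv)\,s(y'u)$. The next lemma turns these signs into a character on cross-ratios, in the spirit of the Tutte group of a matroid \cite{DW}.

\begin{lemma}\label{lem:order}
Let an oriented universe have a rich representation over a field $F$ of characteristic zero. Then $F$ has an ordering in which $\sgn\chi=\eps$ on all admissible quadruples.
\end{lemma}

\begin{proof}
Richness makes every vector attainable and every element of $F$ a cross-ratio, with any prescribed pair $u\ne v$ in the last two places. Clearly $\chi$ and $\eps$ vanish together. Where they do not vanish, both satisfy the cocycle identity
\[
  \chi(y,y'';u,v)=\chi(y,y';u,v)\,\chi(y',y'';u,v)
\]
and its analogue for the second pair.

Suppose $\chi(y,y';u,v)=1$ and $u\neq v$. Let $z$ attain $\sigma_{yv}u-\sigma_{yu}v$ on $uvyy'$. It is a collider of $u$ and $v$ and is orthogonal to $y$ and $y'$. Lemma~\ref{lem:sign} gives $s(uy)s(vy)=-\alpha\beta=s(uy')s(vy')$. Hence $\chi=1$ implies $\eps=+$, the case $u=v$ being trivial.

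Next suppose $\chi(y,y';u,v)=\chi(w,w';p,q)\notin\{0,1\}$. To show that the two values of $\eps$ agree, we may assume that $u,v,p,q$ are distinct, by comparing both quadruples with a third. Choose variables $t,t'$ whose rows on $(u,v,p,q)$ are non-zero multiples of
\[
  (\sigma_{yu},\sigma_{yv},\sigma_{wp},\sigma_{wq})\quad\text{and}\quad
  (\sigma_{y'u},\sigma_{y'v},\mu\sigma_{w'p},\mu\sigma_{w'q}),
\]
where $\mu$ is such that $\chi(t,t';u,p)=1$. Then also $\chi(t,t';q,v)=1$. The previous paragraph and the cocycle identities give
\[
  \eps(y,y';u,v)=\eps(t,t';u,v)=\eps(t,t';p,q)=\eps(w,w';p,q).
\]
So $\eps$ descends to a function on $F$, which is multiplicative by the cocycle identity.

Let $a,b,a+b\in F^\times$. Fix $u\neq v$ and choose $y,y_u,y_v,y'$ whose rows on $(u,v)$ are non-zero multiples of $(a,b)$, $(1,0)$, $(0,1)$ and $(1,-1)$. Let $z$ attain $u+v$ on all six variables, and put $\alpha=s(zu|v)$ and $\beta=s(zv|u)$. Rule \eqref{eq:3} gives $s(zy_u)=\alpha s(uy_u)$, and similarly for $y_v$. Evaluating $\chi$ and $\eps$ on $(y,y_u;z,u)$ and $(y,y_v;z,v)$ yields
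\[
  \eps\Bigl(\frac{a+b}a\Bigr)=\alpha\,s(uy)\,s(zy),\qquad
  \eps\Bigl(\frac{a+b}b\Bigr)=\beta\,s(vy)\,s(zy).
\]
By Lemma~\ref{lem:sign} one of these is positive, so $\eps(a+b)\in\{\eps(a),\eps(b)\}$.

For $a=b=1$ the display gives $\alpha s(uy)=\beta s(vy)$, while $z\perp y'$ gives $\alpha s(uy')=-\beta s(vy')$. Thus $\eps(-1)=\eps(y,y';u,v)=-$. It follows that $\eps^{-1}(+)$ is the positive cone of an ordering.
\end{proof}

\subsection{Large conditioning sets}
Consider the following \emph{elimination property}:
\[
  \text{for distinct $u,v,b$ there is $z\notin uvb$ with}\quad z\perp b,\quad z\perp b\mid uv,\quad z\not\perp uv.
  \tag{E}\label{eq:E}
\]
A universe with a rich representation over a field has this property: attain on $uvb$ a non-zero combination of $u$ and $v$ which is orthogonal to $b$. Elimination reduces all CI statements to statements on at most four variables.

\begin{lemma}\label{lem:reduce}
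Let an oriented universe satisfy \eqref{eq:E}. Every finite set $N$ is contained in a finite set $N^+$ with the following property. Let $\Sigma$ be a symmetric $N^+\times N^+$ matrix over an ordered field such that
\begin{enumerate}
\item[(a)] $\sgn\sigma_{ij}=s(ij)$ for all $i,j$, including $i=j$;
\item[(b)] its principal $2\times2$ minors are non-zero, and $\sigma_{zy|uv}=0$ whenever $z\perp y\mid uv$.
\end{enumerate}
Then $\Sigma_N$ is positive definite and $\sgn\sigma_{ij|K}=s(ij|K)$ throughout $N$.
\end{lemma}

\begin{proof}
We show by induction on $m$, for all $N$ at once, that $N^+$ can be chosen to ensure the following: if $K\subseteq N$ and $|K|\le m$, then $\Sigma_K$ is positive definite and $\sgn\sigma_{ij|K}=s(ij|K)$ for all $i,j\in N\setminus K$, including $i=j$. The case $m=0$ is (a).

For each $K\subseteq N$ of size $m$ and distinct $i,k\in N\setminus K$, choose a residual $t$ of $i$ given $k$ and a residual $b$ of $k$ given $K$. Apply \eqref{eq:E} to $i,k,b$ and copy the result over $ikb$. This gives a child $r$ of $ik$ relative to $Ntb$ with $r\perp b$ and $r\not\perp ik$. Let $N^+$ be given by the induction hypothesis for $N$ together with all these variables.

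By \eqref{eq:S}, the statements $b\perp i\mid kK$ and $b\perp r\mid ikK$ give $b\perp r\mid kK$, and $b\perp rK$ gives $b\perp r\mid K$. Since $b\not\perp k\mid K$, rule \eqref{eq:2} yields $r\perp k\mid K$. Moreover $s(ri|k)\neq0$. Otherwise $r\perp N\mid k$, so that $s(rk)=s(rk|K)=0$ by \eqref{eq:1} and $r\perp ik$. For $j\in N\setminus kK$, rules \eqref{eq:1} and \eqref{eq:2} now give
\[
  s(rj|K)=s(rj|kK)=s(ri|kK)\,s(ij|kK)=s(ri|k)\,s(ij|kK).
\]

On the matrix side, (b) provides $\gamma,\delta$ with $\sigma_{ry}=\gamma\sigma_{iy}+\delta\sigma_{ky}$ for all $y\in Nt$. Taking $y=t$ and comparing with \eqref{eq:3} shows $\sgn\gamma=s(ri|k)$. By induction, $\Sigma_{kK}$ is positive definite and $\sigma_{rk|K}=0$. Hence
\[
  \sigma_{rj|K}=\sigma_{rj|kK}=\gamma\,\sigma_{ij|kK}.
\]
The left side has sign $s(rj|K)$ by induction. Comparing the two displays completes the step.
\end{proof}

\subsection{Finitely many axioms suffice}
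Proposition~\ref{prop:rich} presupposes a representation. We remove this assumption by showing that its field is uniformly definable from CI statements. The tools are the compactness and Löwenheim--Skolem theorems of first-order logic; see \cite{Marker}.

\begin{theorem}\label{thm:coord}
There is an integer $c_1$ with the following property. Let $\Omega$ be a universe with an orientation $s$, whose restrictions to at most $c_1$ variables are Gaussian. Then all finite restrictions of $\Omega$ are Gaussian. Moreover, $\Omega$ has a rich representation $\Sigma$ over an ordered field $F$ such that:
\begin{enumerate}
\item[(i)] every finite principal submatrix of $\Sigma$ is positive definite and, after negating some variables, satisfies $\sgn\sigma_{ij|K}=s(ij|K)$;
\item[(ii)] for every representation $\Sigma'$ of $\Omega$ over a field $F'$, a unique embedding $F\to F'$ maps the cross-ratios of $\Sigma$ to the corresponding cross-ratios of $\Sigma'$.
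\end{enumerate}
\end{theorem}

\begin{proof}
Use the language which has a relation symbol for each value of $s(ij|K)$ and each size of $K$. Let the theory $T_c$ say that $s$ is an orientation, that there are at least two variables, that any two are correlated with a common variable, that all copies exist, and that restrictions to at most $c$ variables are Gaussian. The existence of copies is one sentence for each size of $L$, $A$ and $B$. By Lemma~\ref{lem:children}, the countable models of $T_c$ are the oriented universes whose restrictions to at most $c$ variables are Gaussian. Put $T_\infty=\bigcup_cT_c$.

\emph{Models of $T_\infty$.} Let $\Omega$ be a countable model of $T_\infty$. By compactness it has a representation over an ordered field. Its representations over fields which are generated by the entries form a set, up to isomorphism. Together they give one representation over the product $Q$ of these fields. Normalize it and call it $\Sigma$. By Proposition~\ref{prop:rich}, it is a rich representation over a subfield $F\subseteq Q$.

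The projections of $Q$ restrict to embeddings of $F$. This proves (ii), where uniqueness holds because every element of $F$ is a cross-ratio. In particular $F$ has characteristic zero, and we order it by Lemma~\ref{lem:order}. For a variable $h$, consider the matrix
\[
  \Sigma^h=\bigl(s(ih)\,s(jh)\,\chi(i,h;j,h)\bigr)_{i,j},
\]
indexed by the variables correlated with $h$. It satisfies condition (a) of Lemma~\ref{lem:reduce} by the choice of the ordering. It is symmetric and satisfies (b) because of \eqref{eq:hub}. Also $\Omega$ satisfies \eqref{eq:E}.

\emph{Definability.} Let $f$ be one of the polynomials $X-Y$, $X+Y-Z$ and $XY-Z$. For a tuple $\mathbf q$ of admissible quadruples, let $f(\mathbf q)$ be its value on their cross-ratios. By (ii), the equation $f(\mathbf q)=0$ either holds in all representations of $\Omega$ over fields or fails in all of them. By compactness, the same is already true of the representations of some finite restriction containing $\mathbf q$.

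Let $\psi_n(\mathbf q)$ say that $\mathbf q$ lies in a set $W$ of at most $n$ variables such that $f(\mathbf q)=0$ in every representation of $\Omega|_W$ over a field. Define $\psi_n'(\mathbf q)$ likewise with $f(\mathbf q)\neq0$. These are first-order formulas, since there are only finitely many CI structures on $n$ variables. In a countable model of $T_\infty$, every admissible $\mathbf q$ satisfies $\psi_n\vee\psi_n'$ for some $n$. By compactness and Löwenheim--Skolem, one $n$ works for all models and all $\mathbf q$. For this $n$, the formula $\psi_n$ defines the relation $f(\mathbf q)=0$ in every countable model of $T_\infty$.

\emph{Descent to $T_c$.} We now have three fixed formulas for equality, addition and multiplication of cross-ratios. With them, the following assertions form a single first-order sentence $\Theta$:
\begin{itemize}
\item the formulas define an equivalence relation on admissible quadruples and a field structure on its classes, and $\eps$ is the sign function of an ordering of this field;
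\item for every $h$, the matrix $\Sigma^h$, with $\chi(i,h;j,h)$ read as the class of the quadruple, is symmetric and satisfies (a) and (b);
\item property \eqref{eq:E} holds.
\end{itemize}
The sentence $\Theta$ holds in all countable models of $T_\infty$. So it follows from $T_\infty$, and hence from $T_{c_1}$ for some $c_1$.

Let $\Omega$ be a countable model of $T_{c_1}$ and $N\subseteq\Omega$ finite. Take $N^+$ from Lemma~\ref{lem:reduce} and a hub $h$ of $N^+$. By $\Theta$ and that lemma, $\Sigma^h_N$ is a positive definite matrix over an ordered field with the signs prescribed by $s$. So $\Omega|_N$ is Gaussian.

Therefore $\Omega$ is a model of $T_\infty$, and the first part of the proof provides $F$ and $\Sigma$ satisfying (ii). For finite $N\ni o$, the matrix $\Sigma_N$ is a rescaling of $\Sigma_N^h$, and the common factor $\mu$ is positive because $\sigma_{oo}=1$. This proves (i).
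\end{proof}

\section{The limit of iterated selfadhesion}\label{sec:limit}

A connected component of an iterated gluing need not be a universe, but its conditionals are. It remains to assemble their representations. We recover all proper principal submatrices of a matrix $G$ in this way, while the sign of $\det G$ stays free.

\begin{proposition}\label{prop:curv}
Let $\Omega$ be a saturated oriented gaussoid whose finite restrictions belong to $\fo_{2c_1+1}$. Then every non-empty finite restriction is $\cL_G$ for a real almost positive definite matrix $G$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:children}(a), any $c_1$ variables lie together with a given $x$ in a connected set of size at most $2c_1+1$. So Theorem~\ref{thm:coord} applies to the universe $\Omega/x$, and consequently to $\Omega/K$ for every finite $K\neq\emptyset$. Let $F_K$ and $\Sigma^{(K)}$ be the resulting field and representation.

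\emph{One field.} For $K\subseteq K'$, a Schur complement of $\Sigma^{(K)}$ represents $\Omega/K'$. By (ii) it induces an embedding $F_{K'}\to F_K$, which preserves the ordering by (i). This embedding is onto. Indeed, let $t\in F_K$, take distinct $u,v\notin K'$ and choose $y,y'$ whose rows in $\Sigma^{(K)}$ vanish on $K'\setminus K$ and are non-zero multiples of $(t,1)$ and $(1,1)$ on $(u,v)$. Then $\chi(y,y';u,v)=t$ both before and after taking the Schur complement.

By \eqref{eq:hub}, two representations of a universe with equal cross-ratios differ by a rescaling on each finite set. Hence their Schur complements have equal cross-ratios too, and the isomorphisms $F_{K'}\to F_K$ are compatible with composition. The sets $K$ form a directed system, so we may identify all $F_K$ with one ordered field $F$.

\emph{One matrix.} Let $N_0$ be finite and non-empty. Enlarge it to $N$ by adding a leaf $i'$ of each $i\in N_0$. Fix $o\in N$ and a leaf $x$ of $o$ relative to $N$. Let $H$ be the inverse of $\Sigma^{(x)}_N$, and let $\rho\in F$ be the cross-ratio $\chi(o,x;x,o)$ of $\Sigma^{(N\setminus o)}$. Define $G$ by multiplying the entry $H_{oo}$ by $1-\rho$ and keeping the other entries of $H$. We claim that for every $k\in N$ the matrix $G_{N\setminus k}$ is positive definite and its inverse represents $(\Omega|_N)/k$.

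For $k=o$ we have $G_{N\setminus o}=H_{N\setminus o}$. Its inverse represents $(\Omega|_{Nx})/ox$, which equals $(\Omega|_N)/o$ because $x\perp N\mid o$.

For $k\neq o$, the Schur complements of $\Sigma^{(k)}$ at $x$ and of $\Sigma^{(x)}$ at $k$ have the same cross-ratios. So $\Sigma^{(k)}_{Nx\setminus k}$ has a rescaling $\Phi$ whose Schur complement at $x$ is the inverse of $H_{N\setminus k}$. Both Schur complements are positive definite, so the common factor is positive and $\Phi$ is positive definite. The $(N\setminus k)$-block of $\Phi^{-1}$ is $H_{N\setminus k}$. Since $x\perp N\mid ok$, formula \eqref{eq:border} shows that this block differs from $(\Phi_{N\setminus k})^{-1}$ only in the entry $(o,o)$.

Put $W=N\setminus ok$. The $(o,o)$-entries of $(\Phi_{N\setminus k})^{-1}$ and $H_{N\setminus k}$ are $1/\phi_{oo|W}$ and $1/\phi_{oo|Wx}$. Their ratio is
\[
  \frac{\phi_{oo|Wx}}{\phi_{oo|W}}=1-\frac{\phi_{ox|W}^2}{\phi_{oo|W}\,\phi_{xx|W}}=1-\rho.
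\]
Hence $G_{N\setminus k}=(\Phi_{N\setminus k})^{-1}$, which proves the claim.

By Tarski's transfer principle we may take $G$ to be real. It is almost positive definite, and the gaussoids $\cL_G$ and $\Omega|_N$ agree on all statements with a non-empty conditioning set. For distinct $i,j\in N_0$ both contain $j\perp i'\mid i$. So by \eqref{eq:1}, in both of them $i\perp j$ is equivalent to $i\perp j\mid i'$. Thus they agree on $N_0$, and a Schur complement of $G$ is the required matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c_0=2c_1+1$ and let $c\ge c_0$. Lemma~\ref{lem:easy} gives $\cc\le\fo_c^\osa$.

Conversely, let $\cL\in\fo_c^\osa$. Since this property is selfadhesive, there is an infinite chain of its members which starts at $\cL$ and in which each arises by gluing the previous one to a copy of itself. Arrange that every finite subset of the union is glued along infinitely often. The union is a countable gaussoid. It is orientable by König's lemma, and its finite restrictions lie in $\fo_c$.

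Each connected component with at least two variables is saturated. Indeed, a finite subset of it can be enlarged to a finite connected one, and a copy of a connected set over a non-empty subset stays in the component. Now $\cL$ is the direct sum of its restrictions to these components and to singletons, so $\cL\in\cc$ by Proposition~\ref{prop:curv}.
\end{proof}

\subsection{Gaussian CI structures}

\begin{corollary}\label{cor:gauss}
Let $c\ge c_0$.
\begin{enumerate}
\item[(a)] A finite connected CI structure containing a marginal statement is Gaussian if and only if it lies in $\fo_c^\osa$.
\item[(b)] We have $\gp=((\fo_c^\osa)^*)^\sa$. In particular, $\gp$ is the largest property below $\fo_c$ which is selfadhesive and closed under duality.
\item[(c)] For every $n$ there is a $k$ such that $((\fo_c^{k\cdot\sa})^*)^\sa$ and $\gp$ have the same members on $n$ variables.
\end{enumerate}
\end{corollary}

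\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and the last claim of Lemma~\ref{lem:easy}.

For (b), monotonicity gives $\gp=((\gp)^*)^\sa\le(\cc^*)^\sa$. Conversely, let $\cL\in(\cc^*)^\sa$, and let $C$ be a connected component of $\cL$ with distinct elements $i,j$. Glue $\cL$ to its copy $\pi(\cL)$ along $i$, obtaining $\overline\cL\in\cc^*$. The set $C\cup\pi(C)$ lies in one component $\overline C$ of $\overline\cL$, which is also a component of $\overline\cL^{\,*}\in\cc$.

In $\overline\cL$, the variables $j$ and $\pi(j)$ are independent given all others, so they are marginally independent in the dual. By Lemma~\ref{lem:easy}, the restriction of $\overline\cL^{\,*}$ to $\overline C$ is Gaussian. Hence so are its dual $\overline\cL|_{\overline C}$ and the restriction $\cL|_C$. Thus $\cL$ is Gaussian. If $\fq\le\fo_c$ is selfadhesive and closed under duality, then $\fq\le\cc$ and $\fq=(\fq^*)^\sa\le\gp$.

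For (c), choose $k$ such that $\fo_c^{k\cdot\sa}$ and $\cc$ agree on at most $2n$ variables.
\end{proof}

For fixed $c$, $k$ and $n$, the existence of a member of $((\fo_c^{k\cdot\sa})^*)^\sa$ which violates a given inference rule is a finite boolean satisfiability problem. By (c), a rule is valid for regular Gaussians if and only if this problem is unsatisfiable for some $k$. This is the sense in which selfadhesivity testing is complete.

\begin{remark}
Duality is needed in (b), because $\cc\neq\gp$. Glue a Euclidean right triangle indefinitely along non-empty faces, as in Lemma~\ref{lem:easy}. This gives a saturated $\Omega$ with real representations of all $\Omega/K$, $K\ne\emptyset$, which are related by Schur complements. They induce a single embedding of the field $F$ from Proposition~\ref{prop:curv} into $\mathbb R$. The squared cosines of the two acute angles are cross-ratios in two of these conditionals, so they come from elements $\rho_1,\rho_2\in F$ with $\rho_1+\rho_2=1$.

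If all finite restrictions of $\Omega$ were Gaussian, a positive definite representation of $\Omega$ over an ordered field would induce another embedding of $F$. It would map $1-\rho_1-\rho_2$ to a positive multiple of the determinant of the inverse covariance matrix of the triangle, which is not zero.
\end{remark}

\subsection{The role of orientability}
Orientability is the only part of $\fo_c$ which is not a condition on boundedly many variables. The next result shows that no finite list of valid inference rules can take its place in Corollary~\ref{cor:gauss}(b), even if the rules are imposed on all minors. The construction uses a quadratic form which is indefinite in every ordering although all its multiples are anisotropic. Such forms are familiar from the theory of semiorderings \cite{Prestel}.

\begin{proposition}
For every $m\ge2$ there is a selfadhesive property $\fq\not\le\gp$ of gaussoids which is closed under duality and minors, and whose members on at most $m$ variables are Gaussian.
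\end{proposition}

\begin{proof}
In $E=\mathbb Q(t_1,\dots,t_m)$ put $d_0=1$, $d_i=t_i$ for $1\le i\le m$, and $d_{m+1}=-t_1\cdots t_m$. Let $V$ be the orthogonal sum of countably many copies of the diagonal form with entries $d_0,\dots,d_{m+1}$.

Order Laurent monomials lexicographically. The leading term of a non-zero sum of squares in $E$ is a positive rational multiple of a square monomial. The exponent vectors of the $d_i$ are distinct modulo $2$. So for $0\neq\xi\in V$, the leading term of $\ip\xi\xi$ is such a term multiplied by one $d_i$. In particular $\ip\xi\xi\neq0$, and the Gram matrix of finitely many linearly independent vectors represents a gaussoid. Let $\fq$ consist of these gaussoids.

Orthogonal projections and dual bases show that $\fq$ is closed under minors and duality. To glue along $L$, move the components orthogonal to $L$ isometrically into unused summands of $V$. So $\fq$ is selfadhesive.

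Each choice of signs for the $t_i$ orders $E$ by the sign of the leading term, and any $m$ of the $d_i$ can be made positive at once. By diagonalizing, the Gram matrix of at most $m$ independent vectors is positive definite for one of these orderings. So its gaussoid is Gaussian.

Now start from the standard basis $e_0,\dots,e_{m+1}$ of one summand and the vector $h=e+\sum e_i$, where $e$ is a basis vector of another summand. Glue indefinitely along all finite subsets. For each orthogonal pair $u,v$ that arises, also add a vector $u+v+e'$ with $e'$ a basis vector of an unused summand. The result is a universe, represented over $E$, whose finite restrictions lie in $\fq$.

If they were all Gaussian, the universe would also have a positive definite representation over an ordered field $E'$. By Proposition~\ref{prop:rich}, the cross-ratios of the joint representation lie in a subfield of $E\times E'$. This subfield contains
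\[
  \delta_i=\chi(h,e_i;e_i,h)\big/\chi(h,e_0;e_0,h),
\]
whose first coordinate is $d_i$ and whose second coordinate is positive. Then $\delta_{m+1}+\delta_1\cdots\delta_m$ is neither zero nor a unit, a contradiction.
\end{proof}

\begin{question}
What is the least admissible value of $c_0$? In particular, is $\fo^\osa=\cc$, with no local axioms added?
\end{question}

\begin{question}
How fast must the number $k$ of selfadhesions in Corollary~\ref{cor:gauss}(c) grow with $n$?
\end{question}

\end{document}
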